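# The Optimal Throughput-Fairness Tradeoff of Random Access with Local Rewards and Rare Silent Departures

Claude

*Autonomous unpublished manuscript*

**Abstract**—The learning-based access schemes MTOA-L and MTOA-G of Zhao and Dai give up throughput for short-term fairness. A fixed population can avoid this cost by converging to a schedule. We determine the cost when each of $n$ saturated nodes leaves without notice with probability $\rho$ per slot. For every protocol with local rewards and unlimited memory that keeps Jain's index at least $J$ in most windows of $T$ slots, we prove a finite-size lower bound on the throughput loss. Its leading term is $(n/T)\Phi(J,\rho T^2/n)$ for an explicit function $\Phi$. A scheme based on pairwise audits attains this term as $n\to\infty$, provided that $n\ll T=O(\sqrt{n/\rho})$, that $1/\rho$ is polynomial in $n$, and that the horizon is long compared with $\sqrt{n/\rho}\ln n$ but short compared with $1/\rho$. In this regime the optimal loss is asymptotically at most $Jn/(2T)$, with equality when $\rho T^2\ge Jn$. For $J<1$, this improves on the leading-order loss of MTOA-G by a factor of at least $2(e-1)/(1-J)$. Global rewards permit a loss of still smaller order.

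## I. Introduction

A random access network can reach a throughput close to 1 by letting each successful node keep the channel for a long time. The other nodes then starve. The relevant question is therefore how much throughput must be lost if service is to be fair over windows of a prescribed length.

### A. Throughput and Fairness of Learning-Based Access

Zhao and Dai [1] studied this question for two bandit schemes. In MTOA-L, each node receives a *local reward*, which tells it whether its own packet succeeded. In MTOA-G, it receives a *global reward*, which tells it whether any packet succeeded. With $n$ nodes and a Jain's index [2] of $J$ over $T$ slots, their optimized tradeoffs are, to leading order,

$$
1-\hat\lambda_{out}\approx\sqrt{\frac{8Jn}{(1-J)T}}\ \ \text{(MTOA-L)},\qquad
1-\hat\lambda_{out}\approx\frac{(e-1)Jn}{(1-J)T}\ \ \text{(MTOA-G)}. \tag{1}
$$

These are optima within particular families of schemes. So is the tradeoff found in [3] for memoryless Aloha. A recent simulation study [4] obtained a fair bandit scheme that does not need to know $n$, with throughput near $1/e$.

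If all protocols are allowed and the population is fixed, the tradeoff disappears. Nodes with enough memory can converge to a collision-free schedule [5], [6], [7], after which both throughput and fairness are perfect. Such a schedule is fragile, however. When a node leaves, its slots fall idle, and with local rewards no other node observes this. Population changes are listed as an open extension in [7].

### B. The Limit of the Tradeoff Under Silent Departures

We keep the channel, rewards and fairness index of [1], and let each node leave with a small probability $\rho$ per slot. We ask how far (1) can then be improved by *any* protocol.

The closest earlier results concern multi-player bandits with several channels. There, periodic restarts give regret $\tilde O(\sqrt{mH})$ under $m$ arrivals and departures in $H$ rounds [8]; see also the survey [9]. A square-root balance between inspections and undetected failures is classical for a single device [10]. These results impose no short-term fairness constraint. We know of no earlier sharp throughput-fairness tradeoff over all local-reward protocols under departures.

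With local rewards, nodes can verify that others are still present only by colliding with them. One collision verifies at most two nodes, and fairness forces service to be given to nodes that were verified long ago. These observations lead to the following results.

- A lower bound on the loss holds for every local-reward protocol and all parameter values (Theorem 1).
- Its leading term is $Jn/(2T)$ when $\rho T^2\ge Jn$. When $\rho T^2\ll n$, it is asymptotic to $\sqrt{2\varphi(J)n\rho}$, where the explicit function $\varphi$ changes form at $J=3/4$ (Theorem 2).
- In the large-network regime (3) below, the bound is attained with its exact constant (Theorem 3).
- In the same regime, global rewards permit a loss of smaller order (Theorem 4).

Several ingredients come from elsewhere. The observer that identifies two participants in each collision adapts Molle's genie [11]. Our start-up phase is the musical-chairs routine of [8]. Deliberate collisions are a standard signal in multi-player bandits [9], and monitoring neighbors on a ring is standard in failure detection [12]. The new steps are the reduction of sliding-window fairness to a variational problem on verification ages, and a schedule that attains its value.

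Section II gives the model, and Section III describes the schemes. Section IV states the results, and Section V compares them with [1]. Section VI concludes. The proofs are in the appendices.

## II. System Model

There are $n$ saturated nodes and one receiver, operating in slots $1,\dots,H$. A slot is successful if exactly one node transmits. Otherwise it is idle or a collision, and we call it *wasted*.

All nodes are present at time 0. Just before each slot, each present node independently leaves with probability $\rho\in(0,1)$. It has no advance notice and never transmits again. One may think of $H$ as the interval at which lost devices are replaced.

### A. Local and Global Rewards

Let $N_{i,t}=1$ if Node $i$ succeeds in slot $t$, and $N_{i,t}=0$ otherwise. As in [1], the local reward of Node $i$ is $N_{i,t}$, and the global reward is $\sum_jN_{j,t}$.

In a *local-reward protocol*, the action of a present Node $i$ in slot $t$ is an arbitrary function of $i$, $t$, its past local rewards, and a random seed independent of the departures. The protocol may depend on all parameters. Our lower bound therefore allows identities, shared randomness and unlimited memory. Our schemes need neither identities nor shared randomness, but they do use the parameters and the slot number.

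### B. Network Throughput and Short-Term Fairness

With $W$ wasted slots, the network throughput is $\hat\lambda_{out}=1-\mathbb E[W]/H$. We call $1-\hat\lambda_{out}$ the *loss*. It includes any start-up cost.

For $T\le s\le H$, window $s$ consists of slots $s-T+1,\dots,s$. Let $y_{i,s}$ be the number of successes of Node $i$ in it, and let $Y_s=\sum_i y_{i,s}$. Its fairness index is

$$
J_T(s)=\frac{Y_s^2}{n\sum_{i=1}^n y_{i,s}^2}, \tag{2}
$$

with $J_T(s)=0$ if $Y_s=0$.

For $J\in(0,1]$, a protocol is *$(J,\delta)$-fair* if $\Pr\{J_T(s)<J\}\le\delta$ for a uniformly chosen window $s$. A sequence of protocols is *asymptotically $J$-fair* if it is $(J-o(1),o(1))$-fair.

Put $\tau=\sqrt{n/\rho}$. Our asymptotic results concern fixed $J$ and the regime

$$
n\to\infty,\quad \rho\ge n^{-O(1)},\quad n=o(T),\quad T=O(\tau),\quad \tau\ln n=o(H),\quad \rho H=o(1). \tag{3}
$$

The last two conditions say that start-up can be amortized and that only a vanishing fraction of the nodes leave. An example is $\rho=n^{-3}$, $H=n^{5/2}$ and $n\ll T\le 10n^2$.

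## III. Role-Adoption Access

This section defines Role-Adoption Access with local rewards (RAA-L) and with global rewards (RAA-G). Both assign slots to *roles* according to a fixed schedule. A node owns one or more roles, and it adopts a neighboring role that it finds vacant.

Let $G$ be the least odd integer with $G\ge\sqrt n$, and put

$$
\eta=\sqrt{\frac{\tau\ln n}{H}},\quad C=\left\lceil\frac{(1+\eta)n}{G}\right\rceil,\quad N=CG,\quad D=\left\lceil\frac TC\right\rceil,\quad P=CD. \tag{4}
$$

The $N$ roles form $C$ rings, each indexed by the integers modulo $G$. Under (3), $N\sim n$, $P\sim T$ and $D/G\to\infty$.

### A. RAA-L

In a *data slot* of a role, its owner transmits. In an *audit* of two adjacent roles, every node owning either role transmits. A node that succeeds in an audit becomes the owner of both roles.

The scheme has two design parameters. The *audit rate* $\gamma\in(0,1]$ is the fraction of roles audited per $P$ slots. The *share profile* $x$ belongs to

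$$
\mathcal X_J=\Bigl\{x:[0,1)\to[0,\infty)\ :\ \int_0^1x=1,\ \int_0^1x^2\le 1/J\Bigr\}.
$$

Put $b=\gamma G/2$ and $\xi_v=\int_{v/G}^{(v+1)/G}x$ for $0\le v<G$.

**Algorithm 1 (RAA-L).**

1. *Seating.* Run $\lceil4\eta^{-1}\ln H\rceil$ frames of $N$ slots. In each frame, an unseated node transmits in a uniformly chosen position. After its first success it is seated, and it uses that position in every later frame. At the end, a fixed bijection $\pi$ converts positions into roles. Unseated nodes remain silent from then on.
2. *Sweep.* For each ring in turn, audit $(0,1),(1,2),\dots,(G-1,0)$, and then repeat this sequence once. The sweep takes $2N$ slots in total.
3. *Main phase.* The rings take turns using segments of $D$ slots. Number the segments of each ring $0,1,\dots$. For $\mu=0,1,\dots$, audit $\mu$ of a ring involves roles $2\mu$ and $2\mu+1$, and is held at the beginning of its segment $\lfloor\mu/b\rfloor$.
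4. *Data allocation.* Suppose a ring has held $m$ main-phase audits, including those of the current segment. For $0\le v<G$, role $2m-1-v$ has *rank* $v$. It receives a fraction $\xi_v$ of the remaining slots of the segment, rounded up or down so that the segment is filled.

Recently audited roles have small ranks. A decreasing profile therefore favors the roles least likely to be vacant.

### B. RAA-G

RAA-G uses the same seating phase. It then repeats a frame containing one data slot for each role. Whenever the slot of role $j$ produces global reward 0, the owner of role $j-1$ in that ring adopts role $j$. There are no audits.

## IV. The Optimal Throughput-Fairness Tradeoff

Define

$$
g_J(\gamma)=\inf_{x\in\mathcal X_J}\int_0^1\Bigl\lfloor\frac u\gamma\Bigr\rfloor x(u)\,du,\qquad
\Phi(J,\theta)=\inf_{\gamma>0}\Bigl\{\frac\gamma2+\theta\,g_J(\gamma)\Bigr\}, \tag{5}
$$

and put

$$
\theta=\frac{\rho T^2}{n},\qquad \ell=\frac nT\,\Phi(J,\theta). \tag{6}
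$$

In (5), the term $\gamma/2$ accounts for collisions. The term $\theta g_J(\gamma)$ accounts for slots left to departed nodes.

### A. Lower Bound for All Local-Reward Protocols

**Theorem 1.** *For all $n$, $T\le H$, $\rho\in(0,1)$, $J\in(0,1]$ and $\delta\in[0,1]$, every $(J,\delta)$-fair local-reward protocol satisfies*

$$
1-\hat\lambda_{out}\ \ge\ \frac{(1-\delta)(1-T/H)\,\ell-n/H}{1+\ell}. \tag{7}
$$

*Proof:* See Appendix A.

### B. Evaluation of the Bound

Let

$$
\varphi(J)=\begin{cases}\dfrac{4J}{9}, & 0<J\le \dfrac34,\\[2mm] \dfrac12-\sqrt{\dfrac{1-J}{12J}}, & \dfrac34\le J\le1.\end{cases}
$$

**Theorem 2.** *Let $J\in(0,1]$ and $\theta>0$.*

*(a) $\Phi(J,\theta)\le J/2$, with equality if $\theta\ge J$.*

*(b) $\sqrt{2\varphi(J)\theta}-\theta\le\Phi(J,\theta)\le\sqrt{2\varphi(J)\theta}$.*

*(c) $\Phi(1,\theta)=\min_{k\in\{1,2,\dots\}}\bigl\{\frac1{2k}+\frac{\theta(k-1)}2\bigr\}$.*

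*(d) The infima in (5) are attained, and every optimal $\gamma$ satisfies*

$$
\frac{\varphi(J)\sqrt\theta}{1+\sqrt\theta}\le\gamma\le J.
$$

*If $\gamma<J<1$, an optimal profile is proportional to $(h-\lfloor u/\gamma\rfloor)_+$, with $h$ chosen so that $\int x^2=1/J$. Otherwise the uniform density on $[0,J)$ is optimal.*

*Proof:* See Appendix B.

For fixed $J$ and bounded $\theta$, parts (b) and (d) show that $\gamma$, $\theta/\gamma$ and $\Phi$ all have order $\sqrt\theta$ at the optimum. Hence, under (3),

$$
\ell=\Theta(n/\tau),\qquad \rho T/\gamma=O(\ell). \tag{8}
$$

### C. Achievability

**Theorem 3.** *Fix $J\in(0,1]$ and assume (3). With $(\gamma,x)$ optimal in (5) and a suitable $\pi$, RAA-L is asymptotically $J$-fair and has loss $(1+o(1))\ell$. Every asymptotically $J$-fair sequence of local-reward protocols has loss at least $(1-o(1))\ell$.*

*Proof:* See Appendix C.

**Theorem 4.** *Assume (3). With a suitable $\pi$, RAA-G is asymptotically $1$-fair and has loss $o(\sqrt{n\rho})$. This is $o(\ell)$ for every fixed $J$.*

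*Proof:* See Appendix D.

## V. Comparison with MTOA-L and MTOA-G

The expressions in (1) follow from the analysis of [1], which has no departures. For MTOA-G with batch size $M$ and large $n$, that analysis gives $\hat\lambda_{out}\approx M/(M+e-1)$ and $1/J-1\approx n(M+e-1)/T$. For MTOA-L with two capture states and non-capture transmission probability $q\ll1/n$, it gives $1-\hat\lambda_{out}\approx2nq$ and $1/J-1\approx2/(nq^2T)$. Eliminating $M$ and $q$ yields (1).

**Table I. Leading-order loss. The last three rows assume (3).**

| Scheme | Reward | Loss |
|---|---|---|
| MTOA-L [1] | Local | $\sqrt{8Jn/((1-J)T)}$ |
| MTOA-G [1] | Global | $(e-1)Jn/((1-J)T)$ |
| Optimum, $\rho T^2\ge Jn$ | Local | $Jn/(2T)$ |
| Optimum, $\rho T^2=o(n)$ | Local | $\sqrt{2\varphi(J)n\rho}$ |
| RAA-G | Global | $o(\sqrt{n\rho})$ |

Three conclusions follow in regime (3).

First, the divergence of (1) as $J\to1$ can be removed, even with local rewards. The optimal local-reward loss is below that of MTOA-G by an asymptotic factor of at least $2(e-1)/(1-J)$. At the level $J=0.99$ used in [1], this factor exceeds 343.

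Second, shortening the window eventually costs nothing further. For $n\ll T\ll\tau$, the leading term does not depend on $T$. The optimal share then decreases linearly with the time since a node's last audit. For $J<3/4$ it reaches zero before the next audit, and for $J>3/4$ it stays positive. This explains the two branches of $\varphi$.

Third, global rewards are strictly more powerful than local ones. This confirms, over all protocols, the ordering that [1] found for two schemes. The advantage comes from observing vacant slots without transmitting in them.

## VI. Conclusion

We have determined the optimal throughput-fairness tradeoff for local rewards under rare silent departures, including its leading constant, in regime (3). An optimal scheme audits nodes in pairs and gives more service to those audited recently. The lower bound holds for all parameter values. We have not shown that it is tight outside (3), in particular for windows much longer than $\sqrt{n/\rho}$.

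## Appendix A: Proof of Theorem 1

### 1) An observer that certifies nodes

Consider an observer who knows the seed but not the departures. It maintains the set $\Lambda$ of nodes not yet found absent. For each member of $\Lambda$, it also maintains the reward history that the node would have if still present. All nodes are *certified* at time 0.

In slot $t$, the observer computes the set $S_t\subseteq\Lambda$ of nodes that would transmit if present. If $|S_t|\le1$, it asks nothing. Otherwise it asks, in index order, whether each member of $S_t$ is present in slot $t$, stopping after two positive answers or when $S_t$ is exhausted. A positive answer certifies the node at time $t$. A negative answer removes it from $\Lambda$.

If there were two positive answers, every history receives reward 0. Otherwise at most one member of $S_t$ remains in $\Lambda$. Its history receives reward 1, and all others receive 0. By induction, the recorded history of every present node is its true history.

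Let $R$ be the total number of certifications. A slot with two certifications is a collision. A slot with exactly one certification removes a node from $\Lambda$, so there are at most $n$ such slots. Including time 0,

$$
R\le2\cdot\#\{\text{collisions}\}+2n. \tag{9}
$$

Let $c_i(t)$ be the last time, up to and including $t$, at which Node $i$ was certified. Put $A_t=t-c_i(t)$ if Node $i$ succeeds in slot $t$, and $A_t=0$ if the slot is wasted. If $|S_t|\ge2$, any successful node is certified in that slot, so $A_t=0$.

Now condition on the seed and on all answers before slot $t$. Suppose that $S_t=\{i\}$, and let $a=t-c_i(t)$. Each question concerns a single departure time, so the conditioning event is a product of conditions on the individual departure times. The only condition on Node $i$ is that it was present at time $c_i(t)$. The slot is therefore successful with probability $(1-\rho)^a$, and idle with probability

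$$
1-(1-\rho)^a\ge\rho a(1-\rho)^a.
$$

Thus the expected number of idle slots is at least $\rho\,\mathbb E\sum_tA_t$. Together with (9), this gives

$$
\mathbb E[W]+n\ \ge\ \tfrac12\mathbb E[R]+\rho\,\mathbb E\sum_tA_t. \tag{10}
$$

### 2) Ages measured in windows

Define $a_{i,s}=\lfloor(s-c_i(s))/T\rfloor$. For each integer $k\ge0$, one certification can account for $a_{i,s}=k$ for at most $T$ values of $s$. Hence

$$
\#\{(i,s):a_{i,s}=k\}\le TR. \tag{11}
$$

A success of Node $i$ in slot $t$ belongs only to windows $s=t+j$ with $0\le j<T$. For these windows, $a_{i,s}\le\lfloor(A_t+j)/T\rfloor$. Since $\sum_{j=0}^{T-1}\lfloor(A_t+j)/T\rfloor=A_t$, we obtain

$$
\sum_s\sum_i a_{i,s}\,y_{i,s}\le\sum_tA_t. \tag{12}
$$

### 3) Reduction to (5)

Let $\mathcal F$ be the random set of windows with $J_T(s)\ge J$, and let $Z=\mathbb E\sum_{s\in\mathcal F}Y_s$. Each wasted slot lies in at most $T$ windows, so

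$$
Z\ge T\bigl((1-\delta)(H-T)-\mathbb E[W]\bigr). \tag{13}
$$

We claim that $\mathbb E[W]+n\ge\ell Z/T$. This is clear if $Z=0$. Otherwise define a probability measure $Q$ on triples consisting of an execution, a node and a window by

$$
\mathbb E_Q[f]=\frac1{nZ}\,\mathbb E\sum_{s\in\mathcal F}Y_s\sum_i f(i,s).
$$

Under $Q$, let $A=a_{i,s}$ and $X=ny_{i,s}/Y_s$. Then $\mathbb E_Q[X]=1$, and (2) gives $\mathbb E_Q[X^2]\le1/J$. By (11), (12) and $Y_s\le T$,

$$
\max_kQ(A=k)\le\gamma:=\frac{T^2\,\mathbb E[R]}{nZ},\qquad
\mathbb E_Q[AX]\le\frac1Z\,\mathbb E\sum_tA_t.
$$

Let $V$ be independent and uniform on $[0,1)$. On $\{A=k\}$, put $U=Q(A<k)+V\,Q(A=k)$. Then $U$ is uniform on $[0,1)$ and $U<(A+1)\gamma$, so $\lfloor U/\gamma\rfloor\le A$.

By Jensen's inequality, $x(u)=\mathbb E_Q[X\mid U=u]$ belongs to $\mathcal X_J$. Therefore $g_J(\gamma)\le\mathbb E_Q[AX]$, and

$$
\Phi(J,\theta)\le\frac{T^2}{nZ}\Bigl(\tfrac12\mathbb E[R]+\rho\,\mathbb E\sum_tA_t\Bigr).
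$$

With (10), this proves the claim. Substituting (13) and rearranging gives (7). ∎

## Appendix B: Proof of Theorem 2

*(a)* The uniform density on $[0,J)$ shows that $g_J(\gamma)=0$ for $\gamma\ge J$. Hence $\Phi\le J/2$, and only $\gamma\le J$ need be considered.

For $x\in\mathcal X_J$, put $y=\int_\gamma^1x$. The Cauchy–Schwarz inequality gives $(1-y)^2\le\gamma/J$. The objective in (5) is therefore at least

$$
\tfrac J2(1-y)^2+\theta y\ge\tfrac J2+(\theta-J)y,
$$

which proves equality for $\theta\ge J$.

*(b)* For any bounded function $a$, any real $h$ and any $x\in\mathcal X_J$,

$$
\int ax\ \ge\ h-\int(h-a)_+x\ \ge\ h-J^{-1/2}\|(h-a)_+\|_2. \tag{14}
$$

Both inequalities are equalities if $x$ is proportional to $(h-a)_+$ and $\int x^2=1/J$.

Take $a(u)=u$. For $J\le3/4$, these conditions hold with $h=4J/3$, and then $\int ux=h/3$. For $3/4\le J<1$, they hold for $x(u)=1+c(\frac12-u)$ with $c^2=12(1-J)/J$, and then $\int ux=\frac12-\frac c{12}$. For $J=1$, the only profile is $x=1$. Thus $\min_{x\in\mathcal X_J}\int ux=\varphi(J)$, and

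$$
\varphi(J)/\gamma-1\le g_J(\gamma)\le\varphi(J)/\gamma. \tag{15}
$$

Minimizing over $\gamma$ proves (b).

*(c)* We have $g_1(\gamma)=\sum_{k\ge1}(1-k\gamma)_+$. This is piecewise linear with breakpoints $\gamma=1/k$, where it equals $(k-1)/2$. The minimum in (5) occurs at a breakpoint.

*(d)* The map $\gamma\mapsto\lfloor\cdot/\gamma\rfloor$ is continuous into $L^2[0,1)$, so $g_J$ is continuous. By (15), it diverges as $\gamma\to0$. An optimal $\gamma\in(0,J]$ therefore exists. It satisfies $\theta(\varphi(J)/\gamma-1)\le\Phi\le\sqrt\theta$, which gives the stated lower bound.

Suppose that $\gamma<J<1$, and let $f_h=(h-\lfloor\cdot/\gamma\rfloor)_+$. The ratio $(\int f_h)^2/\int f_h^2$ is continuous in $h$, equals $\gamma$ at $h=1$, and tends to 1 as $h\to\infty$. It therefore equals $J$ for some $h$, and (14) shows that the normalized $f_h$ is optimal. The cases $\gamma\ge J$ and $J=1$ were covered above. ∎

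## Appendix C: Proof of Theorem 3

We first choose $\pi$ uniformly at random, independently of everything else. It is fixed in Step 6.

### 1) Ownership and bad roles

A node acquires a position or role only by succeeding in a slot in which any present owner would transmit. Hence each role has at most one present owner, and data slots never contain collisions. The roles of each node form an arc of one ring.

The *first owner* of a role is its present owner at the end of seating, if there is one. A role is *good* if it has a first owner that stays through slot $H$, and *bad* otherwise. A node's arc contains no good role other than possibly its first role. In particular, a node that leaves owns only bad roles.

In each seating frame, an unseated node that remains present fails with probability at most $(n-1)/N\le1/(1+\eta)$. The probability that some present node ends unseated is thus at most $n/H^2$. By Hoeffding's inequality, more than $n\rho H+n^{2/3}$ nodes leave during seating with probability at most $e^{-2n^{1/3}}$.

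It follows that, for some $\beta_0=o(1)$ and with probability $1-O(1/H)$, at most $\beta_0N$ roles lack a first owner. The complementary event contributes $O(1)$ to $\mathbb E[W]$ and $o(1)$ to the probability of unfairness. We condition on a seating history in the likely event.

The bijection $\pi$ is still uniform, and first owners leave independently. Put $\beta=\beta_0+\rho H=o(1)$. For a set $I$ of roles, summing over the subset of $I$ that has no first owners gives

$$
\Pr\{\text{all roles in }I\text{ are bad}\}\le\beta^{|I|}. \tag{16}
$$

If we also require the first owner of a given role outside $I$ to leave just before a given slot, the bound becomes $\rho\beta^{|I|}$.

Some ring is entirely bad with probability at most $C\beta^G=o(\ell)$. In every other ring, the bad roles form maximal arcs, called *runs*, which are bordered by good roles.

### 2) Start-up and audits

Seating and the sweep take $O(n\ln n/\eta)$ slots. By (4) and (8), this is $O(\eta H\ell)=o(H\ell)$. The number of audits in the main phase is at most

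$$
C\bigl((H/P+1)b+1\bigr)=(1+o(1))\frac{\gamma nH}{2T}+O(n). \tag{17}
$$

It remains to count the data slots of vacant roles.

### 3) Runs of length one

For a data slot $t$, let $c(t)$ be the last main-phase audit of its role. If there has been none, let $c(t)$ be the end of seating.

Suppose the role forms a run of length one. If it is vacant at any audit, including a sweep audit, a neighbor that never leaves adopts it. It can therefore be vacant at $t$ only if its first owner was present at $c(t)$ and is absent at $t$. The expected waste from such runs is at most $\rho\sum_t(t-c(t))$, summed over data slots.

In segment $k$ of a ring, $m=\lceil(k+1)b\rceil$. The role of rank $v$ took part in audit $\mu=m-1-\lfloor v/2\rfloor$, provided that $\mu\ge0$. Whatever the sign of $\mu$,

$$
k-\lfloor\mu/b\rfloor\le\Bigl\lceil\frac{v+2}{\gamma G}\Bigr\rceil-1\le w_v:=\Bigl\lfloor\frac{v+2}{\gamma G}\Bigr\rfloor.
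$$

If $\mu<0$, this inequality gives $k+1\le w_v$. In both cases, every data slot of that role in the segment satisfies $t-c(t)\le Pw_v+D+2N$.

The difference $\lfloor(u+2/G)/\gamma\rfloor-\lfloor u/\gamma\rfloor$ is, on $[0,1)$, a sum of at most $2/\gamma$ indicators of intervals of length at most $2/G$. By the Cauchy–Schwarz inequality, $x$ has mass at most $\sqrt{2/(JG)}$ on each such interval. Hence

$$
\sum_v\xi_vw_v\le\int_0^1\Bigl\lfloor\frac{u+2/G}\gamma\Bigr\rfloor x(u)\,du\le g_J(\gamma)+o(1/\gamma).
$$

Rank $v$ has at most $D\xi_v+1$ data slots in a segment. Moreover, $\sum_vw_v\le2G/\gamma=o(D/\gamma)$ and $D+2N=o(P)$. The sum of $t-c(t)$ over a segment is therefore at most $DP\,(g_J(\gamma)+o(1/\gamma))$. By (8), runs of length one contribute at most

$$
(1+o(1))\,H\rho T g_J(\gamma)+o(H\ell). \tag{18}
$$

### 4) Longer runs

Since $G$ is odd, any $G$ consecutive audits of a ring cover all its edges. Any $\lceil2/\gamma\rceil$ consecutive segments of the ring contain at least $G$ audits. Thus every edge is audited in every main-phase interval of

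$$
\Gamma=(\lceil2/\gamma\rceil+1)P\le4P/\gamma
$$

slots.

Consider a run of length $L$. The only owners of its roles that can leave are its first owners. If none leaves during the sweep, the sweep fills the run. In the main phase, as long as none leaves, the leftmost vacancy is filled within $\Gamma$ slots. A main-phase vacancy can therefore occur only within $L\Gamma$ slots after one of these nodes leaves. For a departure during the sweep, this interval is counted from the start of the main phase.

Fix an arc of length $L$, one of its $L$ roles, and a departure time. The probability that the first owner of that role leaves at that time, and that the rest of the arc is bad, is at most $\rho\beta^{L-1}$. Each of the following $L\Gamma$ slots is a data slot of at most $L$ arcs of length $L$. Summing over arcs, roles and times, the expected waste is at most

$$
H\rho\,\Gamma\sum_{L\ge2}L^3\beta^{L-1}=O(\beta H\rho T/\gamma)=o(H\ell).
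$$

Combining this with (17) and (18), the loss is at most

$$
(1+o(1))\Bigl(\frac{\gamma n}{2T}+\rho Tg_J(\gamma)\Bigr)+o(\ell)=(1+o(1))\ell.
$$

### 5) Fairness

All but a fraction $o(1)$ of the windows lie in the main phase. Fix such a window $s$. Let $z_j$ be the number of its slots that involve role $j$, whether as data slots or as audits. These numbers are deterministic.

A segment has at most $b+1\le G$ audits, so rank $v$ is involved in at most $D\xi_v+3$ of its slots. Also $\sum_v\xi_v^2\le1/(JG)$. Since $D/G\to\infty$, the sum of the squared counts in one segment is at most $(1+o(1))D^2/(JG)$.

The window meets at most $C+1$ segments, and it meets at most one ring twice. Consequently,

$$
\sum_jz_j^2\le(1+o(1))(C+3)\frac{D^2}{JG}=(1+o(1))\frac{T^2}{Jn}. \tag{19}
$$

Let $M_j$ be the greatest length of an arc that contains $j$ and has at most one good role. Any node that owns $j$ owns at most $M_j$ roles. Applying the Cauchy–Schwarz inequality to each node's successes, grouped by role, gives

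$$
\sum_iy_{i,s}^2\le\sum_jM_jz_j^2.
$$

By (16), $\Pr\{M_j\ge L\}\le L^2\beta^{L-1}$, so $\mathbb E[M_j-1]=O(\beta)$. Apply Markov's inequality to $\sum_j(M_j-1)z_j^2$ and use (19). With probability $1-o(1)$,

$$
\sum_iy_{i,s}^2\le(1+o(1))\frac{T^2}{Jn}.
$$

Since the loss tends to zero, a uniformly chosen window has $Y_s=(1-o(1))T$ with probability $1-o(1)$. Hence RAA-L is asymptotically $J$-fair.

### 6) Fixing the bijection

We have shown $(J-\epsilon,\epsilon)$-fairness for some $\epsilon=o(1)$, on average over $\pi$. By Markov's inequality, a fraction at least $1-\sqrt\epsilon$ of the bijections give $(J-\epsilon,\sqrt\epsilon)$-fairness. One of them has loss at most the average loss divided by $1-\sqrt\epsilon$. Fix that bijection.

### 7) The converse

Let $J'<J$ with $J'\to J$, and let $(\gamma',x')$ be optimal for $J'$. Put $d(J)=\sqrt{1/J-1}$ and

$$
x''=1+\frac{d(J)}{d(J')}(x'-1).
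$$

Then $x''\in\mathcal X_J$ and $\|x''-x'\|_2\le d(J')-d(J)=o(1)$. By Theorem 2(d),

$$
\Phi(J,\theta)\le\Phi(J',\theta)+o(\theta/\gamma')=\Phi(J',\theta)+o(\sqrt\theta).
$$

Thus $\Phi(J',\theta)\ge(1-o(1))\Phi(J,\theta)$. Apply Theorem 1 at level $J'$. Since $\delta$, $T/H$ and $\ell$ tend to zero and $n/H=o(\ell)$, the loss is at least $(1-o(1))\ell$. ∎

## Appendix D: Proof of Theorem 4

Choose $\pi$ uniformly. After seating, a role is adopted only when its slot is idle, and then by at most one node. Step 1 of Appendix C therefore applies.

Consider a run of length $L$. As long as none of its first owners leaves, its leftmost vacancy is filled within $N$ slots. Vacancies thus persist for at most $LN$ slots after seating and after each of at most $L$ departures. The run wastes at most $(L+1)L^2$ slots. By (16), the expected total over all runs is at most

$$
N\sum_{L\ge1}(L+1)L^2\beta^L=o(n).
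$$

Seating takes $O(n\ln n/\eta)=o(H\sqrt{n\rho})$ slots. This proves the bound on the loss.

Each role has at most $T/N+1$ slots in a window after seating, so (19) holds with $J=1$. Steps 5 and 6 of Appendix C complete the proof. ∎
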